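# The price of shortening likelihood ratio confidence intervals for a monotone baseline hazard in the Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under standard regularity conditions, likelihood ratio confidence intervals for a monotone baseline hazard have asymptotically correct coverage at every point of a time interval on which the hazard is positive and has a continuous, nonzero derivative. We determine how much of this guarantee must be given up by intervals of smaller order than $n^{-1/3}$. Suppose that, for some $1/3\le r<2/5$, the length is $o_p(n^{-r})$ whenever the hazard is twice continuously differentiable. Then, for some fixed hazard in the original class, coverage fails on a set of Hausdorff dimension at least $7/2-1/r$. If the length is $o_p(n^{-1/3})$ whenever the derivative has modulus of continuity $O(\log^{-\kappa}(1/h))$, the bound is $(\kappa+1)/(2\kappa+1)$. Both bounds are attained. Length $o_p(n^{-1/3})$ on the whole class forces an exceptional set of dimension one, but is compatible with correct coverage almost everywhere.

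## 1 Introduction

Nane [14] extended the likelihood ratio method of Banerjee and Wellner [3] to a monotone baseline hazard $\lambda_0$ in the Cox model. The resulting confidence intervals require no bandwidth and only one continuous derivative. Their coverage tends to the nominal level at every interior point where $\lambda_0$ and $\lambda_0'$ do not vanish. The method works on the scale $n^{-1/3}$ of the maximum likelihood estimator [13], and the last section of [14] compares its length with that of two other intervals based on this estimator. Lopuhaä and Musta [12] later obtained estimators with rate $n^{-2/5}$, and corresponding intervals, assuming two derivatives. One may ask whether a single method can be shorter at smooth hazards and still keep the guarantee of [14].

Known lower bounds concern a stronger guarantee. Low [11] and Cai, Low and Xia [6] require coverage uniformly over a class of functions. Banerjee, Durot and Sen [2] show that a particular improvement of the isotonic estimator worsens its maximal risk. The guarantee of [14] is a limit for each fixed hazard, and Brown, Low and Zhao [4] have shown that such limits can escape minimax bounds.

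The closest work is that of Cai, Low and Ma [5]. Their Gaussian confidence bands may miss the function on a set of small Lebesgue measure, and can then adapt up to twice the minimal smoothness. That set is random and changes with $n$. We study the deterministic set of time points at which, for one fixed hazard, the coverage does not converge to its nominal level.

Under assumptions (A1)–(A4) below, this set is empty for the likelihood ratio intervals. We prove that any method with length $o_p(n^{-1/3})$ at all smooth hazards has, at some continuously differentiable hazard, an exceptional set of Hausdorff dimension at least $1/2$. Thus an arbitrarily small gain in rate makes the worst exceptional set jump from empty to dimension one half.

More precisely, for length $o_p(n^{-r})$ at twice continuously differentiable hazards, with $1/3\le r<2/5$, the smallest possible worst-case dimension is exactly $7/2-1/r$. For length $o_p(n^{-1/3})$ at all hazards whose derivative has a logarithmic modulus of continuity of order $\kappa\ge0$, it is exactly $(\kappa+1)/(2\kappa+1)$. The case $\kappa=0$ is the whole class, and there we construct intervals whose exceptional set is always Lebesgue null. All results hold for either direction of monotonicity.

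Several of our tools are borrowed. Choosing between two confidence sets by a test is familiar from Hoffmann and Nickl [8]. Quadratic tests and mixture lower bounds are treated by Ingster and Suslina [9]. Unbiased estimation of even powers of a norm, and priors with matching moments, appear in Lepski, Nemirovski and Spokoiny [10]. The two dimension estimates are standard [7]. To compare mixtures in the Cox model, we use the factorization of its likelihood over time.

Section 2 fixes the assumptions. Section 3 constructs the shorter intervals, Section 4 proves the lower bounds, and Section 5 puts the results side by side.

## 2 Definitions and assumptions

We observe $n$ independent copies of $(T,\Delta,Z)$, where $T=\min(X,C)$ and $\Delta=1\{X\le C\}$. Given $Z\in\mathbb R^p$, the times $X$ and $C$ are independent and absolutely continuous, and $X$ has hazard $\lambda_0(x)e^{\beta_0'Z}$. Let $\hat\beta_n$ be the maximum partial likelihood estimator, and put
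$$
\Phi(x)=E\big[1\{T\ge x\}e^{\beta_0'Z}\big],\qquad \Phi_n(\beta,x)=\frac1n\sum_{i=1}^n1\{T_i\ge x\}e^{\beta'Z_i}.
$$
The uncensored times have subdensity $\lambda_0\Phi$. We fix an interval $I$ whose closure lies in $(0,\tau_T)$, where $\tau_T$ is the right end point of the support of $T$. The time unit is chosen so that $I=[a,a+1)$. The assumptions are as follows.

**(A1)** The right end points of the supports satisfy $\tau_T=\tau_C<\tau_X\le\infty$.

**(A2)** For some $\varepsilon>0$, $\sup_{|\beta-\beta_0|\le\varepsilon}E[|Z|^2e^{2\beta'Z}]<\infty$.

**(A3)** $\hat\beta_n$ is strongly consistent and $\hat\beta_n-\beta_0=O_p(n^{-1/2})$.

**(A4)** $\lambda_0$ is monotone on $[0,\infty)$. In a neighborhood of $\bar I$, the functions $\lambda_0$ and $\Phi$ are continuously differentiable, $\lambda_0>0$, $\lambda_0'\ne0$, and $T$ has a continuous positive density.

These are the conditions of [14], imposed at every point of $\bar I$. Assumption (A3) is implicit there and holds under the usual nondegeneracy conditions [1, 15].

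By Theorems 4.1 and 4.2 of [14], the likelihood ratio statistic for the true value $\lambda_0(x)$ converges in distribution to a universal limit $\mathbb D$. Fix a critical value at which the distribution function of $\mathbb D$ is continuous and equals $1-\alpha\in(0,1)$. Inverting the test gives intervals with
$$
P\big(\lambda_0(x)\in C_n^{LR}(x)\big)\to1-\alpha\qquad\text{for every }x\in I. \tag{2.1}
$$
We also use the bound
$$
\sup_x|\Phi_n(\hat\beta_n,x)-\Phi(x)|=O_p(n^{-1/2}) \tag{2.2}
$$
from [13, Lemma 4]. It follows from (A2), (A3), the mean value theorem in $\beta$, and the Donsker property of the functions $1\{u\ge x\}e^{\beta_0'z}$.

A *procedure* is a sequence of intervals $C_n(x)$, $x\in I$, whose end points are jointly measurable in $x$ and the data. Its *exceptional set* at a given model is
$$
\mathcal E=\{x\in I:\ P(\lambda_0(x)\in C_n(x))\not\to1-\alpha\}.
$$
It has *length $o_p(n^{-r})$* at that model if
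$$
\int_IP\big(|C_n(x)|>wn^{-r}\big)\,dx\to0\qquad\text{for every }w>0. \tag{2.3}
$$
The lower bounds assume only (2.3). Our constructions will bound the length uniformly in $x$.

Let $\omega$ be the modulus of continuity of $\lambda_0'$ on $I$. For $\kappa\ge0$, write $\lambda_0\in\mathcal S_\kappa$ if $\omega(h)=O(\log^{-\kappa}(1/h))$ as $h\downarrow0$. Every hazard satisfying (A4) belongs to $\mathcal S_0$.

We need two facts about the Hausdorff dimension $\dim$; see [7, Chapter 4].

**(D1)** If $B_j$ is a union of at most $2^{j(d+o(1))}$ intervals of length $2^{-j}$, then $\dim\limsup_jB_j\le d$.

**(D2)** If a compact set carries a probability measure $\xi$ with $\iint|x-y|^{-s}\,d\xi(x)d\xi(y)<\infty$, then its dimension is at least $s$.

The letter $K$ denotes constants that may depend on the model and on other fixed quantities, but not on $n$ or on indices that vary with $n$.

## 3 Shorter intervals and their exceptional sets

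Throughout this section (A1)–(A4) hold and $n$ is large. Put $L=\log\log n$, and let $q=q_n$ be an even integer with $2\le q\le\log n$. Set aside disjoint groups of observations numbered $0,\dots,q$, each of size $m=\lfloor n/(qL)\rfloor$. Let $\mathcal G$ be the $\sigma$-field they generate. The other $n'=(1-o(1))n$ observations form the *main sample*.

Let $\hat\Phi=\Phi_m(\hat\beta_m,\cdot)$ be computed from group 0. For $l=1,\dots,q$, let $\mu_l$ be the measure with mass $\Delta_i/(m\hat\Phi(T_i))$ at each $T_i\in I$ from group $l$. Define $\mu$ in the same way from the main sample, with $n'$ in place of $m$. We use the convention $1/0=0$.

By (2.2), the event
$$
\Omega_n=\Big\{\sup_I|\hat\Phi-\Phi|\le n^{-1/2}\log n\Big\}
$$
has probability tending to one. On $\Omega_n$, and given group 0, these measures are independent, and their means have density $\tilde\lambda=\lambda_0\Phi/\hat\Phi$. Moreover,
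$$
\sup_I|\tilde\lambda-\lambda_0|\le Kn^{-1/2}\log n. \tag{3.1}
$$

The *cells of level $j$* are the $2^j$ half-open intervals of equal length that partition $I$. Let $\Pi_j$ be the orthogonal projection in $L_2(I)$ onto the functions that are affine on each such cell. Its kernel $k_j(x,u)$ vanishes unless $x$ and $u$ lie in the same cell. In that case it equals $2^j(1+3\bar x\bar u)$, where the bar denotes position in the cell, rescaled to $[-1,1)$. Hence
$$
|k_j|\le4\cdot2^j,\qquad 2^j\le\int k_j(x,u)^2\,du\le4\cdot2^j.
$$
We apply $\Pi_j$ to measures through this kernel. Put
$$
D_j=\Pi_{j+1}-\Pi_j,\qquad N_j=\|D_j\lambda_0\|_{L_q(I)},\qquad\sigma_j=(2^j/n)^{1/2}.
$$
Since $\Pi_j$ reproduces affine functions,
$$
\sup_I|\Pi_j\lambda_0-\lambda_0|+\sup_I|D_j\lambda_0|\le K2^{-j}\omega(2^{-j}). \tag{3.2}
$$
The identity $D_j=\Pi_{j+1}D_j$ gives $\sup_Q|D_j\lambda_0|\le8\cdot2^j\int_Q|D_j\lambda_0|$ for each cell $Q$ of level $j$. By Jensen's inequality, for $y>0$,
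$$
\#\Big\{Q\text{ of level }j:\ \sup_Q|D_j\lambda_0|>y\Big\}\le2^j(8N_j/y)^q. \tag{3.3}
$$

Our short intervals are
$$
W_{n,j}(x)=\big[\Pi_j\mu(x)\pm z\,\hat s_j(x)\big],\qquad \hat s_j(x)^2=\frac1{n'}\int\frac{k_j(x,u)^2}{\hat\Phi(u)}\,d\mu(u),
$$
where $z$ is the standard normal quantile of order $1-\alpha/2$.

**LEMMA 3.1.** *Uniformly on $\Omega_n$, in $x\in I$, and in $n^{1/5}\le2^j\le n^{1/3}$,*
$$
\big|P(\lambda_0(x)\in W_{n,j}(x)\mid\mathcal G)-(1-\alpha)\big|\le K\frac{|\Pi_j\lambda_0(x)-\lambda_0(x)|}{\sigma_j}+o(1),
$$
*and $P(\sup_x|W_{n,j}(x)|\le K\sigma_j\mid\mathcal G)\to1$.*

*Proof.* We argue conditionally on $\mathcal G$. The estimator $\Pi_j\mu(x)$ is an average of $n'$ independent copies of $Y=\Delta k_j(x,T)/\hat\Phi(T)$. We have $|Y|\le K2^j$, $|EY|=|\Pi_j\tilde\lambda(x)|\le K$, and
$$
EY^2=\int k_j(x,u)^2\,\frac{\tilde\lambda(u)}{\hat\Phi(u)}\,du\asymp2^j.
$$
Thus $\operatorname{Var}Y/EY^2\to1$, the standard deviation of the average is of order $\sigma_j$, and its Berry–Esseen error is at most $K\sigma_j$. The variable $n'\hat s_j(x)^2/EY^2$ has mean one and variance at most $K\sigma_j^2$. The first claim follows, because (3.1) gives $\Pi_j(\tilde\lambda-\lambda_0)=o(\sigma_j)$.

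For $x$ in a cell $Q$, we have $\hat s_j(x)^2\le K4^j\mu(Q)/n$. The mean of $\mu(Q)$ is at most $K2^{-j}$ and its variance is at most $K2^{-j}/n$. The probability that some $\mu(Q)$ exceeds its mean by $2^{-j}$ is therefore at most $K4^j/n\to0$. This proves the second claim. ∎

We estimate $N_j$ by
$$
\hat N_j=|\hat S_j|^{1/q},\qquad \hat S_j=\int_I\prod_{l=1}^qD_j\mu_l(x)\,dx.
$$

**LEMMA 3.2.** *Each of the following holds with probability tending to one.*

*(i) If $q=2$, then $|\hat N_j-N_j|\le2^{j/4}n^{-1/2}\log n$ for all $j$ with $n^{1/5}\le2^j\le n^{1/2}$.*

*(ii) For general $q$, $|\hat N_j-N_j|\le\sqrt q\,L^2n^{-1/3-1/(6q)}$ for all $j$ with $n^{1/3}/L\le2^j\le n^{1/3}L$.*

*Proof.* Work on $\Omega_n$, conditionally on group 0. Put $b=D_j\tilde\lambda$ and $S=\int b^q=E\hat S_j$. By (3.1), $|S^{1/q}-N_j|\le Kn^{-1/2}\log n$, which is negligible against both bounds.

If $x$ and $y$ lie in different cells of level $j$, no observation contributes to both $D_j\mu_l(x)$ and $D_j\mu_l(y)$. Their product then has mean $(1-1/m)b(x)b(y)$. As $q$ is even, the values at $x$ and $y$ of the integrand of $\hat S_j$ have nonpositive covariance. Within a cell, we bound the covariance by the average of the two variances. Since $\operatorname{Var}D_j\mu_l(x)\le v:=K2^j/m$, this yields
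$$
\operatorname{Var}\hat S_j\le2^{-j}\int_I\big\{(b^2+v)^q-b^{2q}\big\}. \tag{3.4}
$$

For $q=2$, the right side is at most $K(S/m+2^j/m^2)$. Apply Chebyshev's inequality at each of the $O(\log n)$ levels. With probability tending to one, at all of them,
$$
|\hat S_j-S|\le K\log n\,\big(\sqrt{S/m}+2^{j/2}/m\big).
$$
An inequality $|\hat S_j-S|\le A\sqrt S+B$ implies $\big||\hat S_j|^{1/2}-S^{1/2}\big|\le A+\sqrt B$. Since $m\asymp n/L$, part (i) follows.

In (ii), relations (3.1) and (3.2) give $b^2+v\le KqL^2n^{-2/3}$. By (3.4), the standard deviation of $\hat S_j$ is at most $\sqrt L\,n^{-1/6}(K\sqrt q\,Ln^{-1/3})^q$. There are $O(\log L)$ levels. With probability tending to one, at all of them,
$$
|\hat S_j-S|\le Ln^{-1/6}\big(K\sqrt q\,Ln^{-1/3}\big)^q.
$$
Part (ii) follows from $\big||\hat S_j|^{1/q}-S^{1/q}\big|\le|\hat S_j-S|^{1/q}$ and $L^{1/q}\le\sqrt L$. ∎

### 3.1 A gain at smoother hazards

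Choose levels $j_0<j_1$ and thresholds $t_j>0$, all depending on $n$. Define
$$
C_n(x)=\begin{cases}W_{n,j_0}(x),&\text{if }\hat N_j\le2t_j\text{ for all }j_0\le j<j_1,\\ C^{LR}_{n'}(x),&\text{otherwise,}\end{cases} \tag{3.5}
$$
where the likelihood ratio interval uses the main sample. Write $\sigma=\sigma_{j_0}$ and $J=j_1-j_0$.

**LEMMA 3.3.** *Let $0<d<1$, and suppose that*

*(a) $n^{1/5}\le2^{j_0}\le n^{1/3}$, $2^{j_1}\le n^{1/2}$, $J\to\infty$ and $2^{-j_1}=O(\sigma)$;*

*(b) with probability tending to one, $|\hat N_j-N_j|\le t_j$ for all $j_0\le j<j_1$;*

*(c) $(24J^2t_j/\sigma)^q\le2^{-j(1-d)}n^{o(1)}$, uniformly in these $j$.*

*Then the procedure (3.5) has $\dim\mathcal E\le d$. If also $2^{-j}\omega(2^{-j})=o(t_j)$ uniformly in these $j$, and $2^{-j_0}\omega(2^{-j_0})=o(\sigma)$, then $\mathcal E=\emptyset$ and $\sup_x|C_n(x)|=O_p(\sigma)$.*

*Proof.* The choice in (3.5) is $\mathcal G$-measurable. By (2.1) and Lemma 3.1, the coverage at $x$ tends to $1-\alpha$ along any sequence of sample sizes for which
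$$
\Pi_{j_0}\lambda_0(x)-\lambda_0(x)=o(\sigma). \tag{3.6}
$$

Call $n$ *admissible* if $N_j\le3t_j$ for all $j_0\le j<j_1$. This property is deterministic. Along the other sample sizes, (b) shows that the likelihood ratio interval is chosen with probability tending to one. So the coverage converges along them at every $x$.

For admissible $n$ and $j_0\le j<j_1$, call a cell $Q$ of level $j$ *$n$-bad* if $\sup_Q|D_j\lambda_0|>\sigma/J^2$. By (3.3) and (c), there are at most $2^{jd}n^{o(1)}$ such cells.

Fix $j$. The sample sizes that use this level satisfy $4^j\le n\le32^j$. Their families of $n$-bad cells are nested, since they come from thresholding the same numbers. The union $B_j$ of all these cells therefore consists of at most $2^{j(d+o(1))}$ cells. By (D1), $\dim\limsup B_j\le d$.

If $x\notin\limsup B_j$, then for all large admissible $n$,
$$
|\Pi_{j_0}\lambda_0(x)-\lambda_0(x)|\le\sum_{j=j_0}^{j_1-1}|D_j\lambda_0(x)|+K2^{-j_1}\omega(2^{-j_1})\le\frac{\sigma}{J}+o(\sigma).
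$$
Thus (3.6) holds, and $\mathcal E\subset\limsup B_j$.

Under the additional conditions, (3.2) gives (3.6) at every $x$, and it gives $N_j\le t_j$ for large $n$. By (b), $W_{n,j_0}$ is then chosen with probability tending to one. Lemma 3.1 bounds its length. ∎

**THEOREM 3.1.**

*(i) Let $1/3\le r<2/5$. There is a procedure with $\dim\mathcal E\le7/2-1/r$ at every model satisfying (A1)–(A4). If in addition $\lambda_0\in C^2(\bar I)$, it has $\mathcal E=\emptyset$ and $\sup_x|C_n(x)|=o_p(n^{-r})$.*

*(ii) Let $\kappa>0$. There is a procedure with $\dim\mathcal E\le(\kappa+1)/(2\kappa+1)$ at every model satisfying (A1)–(A4). If in addition $\lambda_0\in\mathcal S_\kappa$, it has $\mathcal E=\emptyset$ and $\sup_x|C_n(x)|=o_p(n^{-1/3})$.*

*Proof.* We verify the conditions of Lemma 3.3.

(i) Put $d=7/2-1/r$, and take
$$
q=2,\qquad 2^{j_0}\asymp\frac{n^{1-2r}}{\log n},\qquad 2^{j_1}\asymp n^r\log n,\qquad t_j=2^{-j(1-d)/2}n^{-r}\log^2n.
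$$
Then $\sigma\asymp n^{-r}(\log n)^{-1/2}$, and (a) and (c) hold. For $j<j_1$,
$$
\frac{t_j}{2^{j/4}n^{-1/2}\log n}=n^{(1-2r)/2}\,2^{-j(1/r-2)/2}\log n\ge\frac{\sqrt{\log n}}K.
$$
So (b) follows from Lemma 3.2(i).

If $\lambda_0\in C^2(\bar I)$, then $2^{-j}\omega(2^{-j})\le K4^{-j}$. For $j\ge j_0$, we have $(4^{-j}/t_j)^2\le n^{2r}2^{-j_0(3+d)}\to0$, because
$$
(1-2r)(3+d)-2r=\frac{(2-5r)(6r-1)}{2r}>0.
$$
Finally, $4^{-j_0}=o(\sigma)$ because $r<2/5$.

(ii) Let $j_0$ and $j_1$ be the smallest and largest levels in Lemma 3.2(ii). Then $\sigma\asymp n^{-1/3}L^{-1/2}$, $J\le L$, and (a) holds. Let $q$ be the largest even integer not exceeding $\log n/((6\kappa+3)L)$, and put
$$
t_j=L^2n^{-1/3}(\log n)^{-\kappa}.
$$
Since $n^{-1/(6q)}\le(\log n)^{-\kappa-1/2}$ and $q\le\log n$, Lemma 3.2(ii) gives (b). Furthermore,
$$
(24J^2t_j/\sigma)^q\le(KL^5)^q(\log n)^{-\kappa q}=n^{-\kappa/(6\kappa+3)+o(1)}.
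$$
As $2^j=n^{1/3+o(1)}$, this is (c) with $1-d=\kappa/(2\kappa+1)$. For $\lambda_0\in\mathcal S_\kappa$, the additional conditions follow from $2^{-j}\omega(2^{-j})\le KLn^{-1/3}(\log n)^{-\kappa}$. ∎

### 3.2 A gain at every hazard

When nothing is assumed about the modulus of continuity, we let the data choose the level of the interval.

**THEOREM 3.2.** *There is a procedure such that, at every model satisfying (A1)–(A4), $\sup_x|C_n(x)|=o_p(n^{-1/3})$ and $\mathcal E$ has Lebesgue measure zero.*

*Proof.* Take $j_0$, $j_1$ and $q$ as in the proof of Theorem 3.1(ii) with $\kappa=1$. Put
$$
e_n=\frac1L+\max_{j_0\le j<j_1}2^jN_j,
$$
and define $\hat e_n$ with $\hat N_j$ in place of $N_j$. By (3.2), $e_n\to0$. By Lemma 3.2(ii), with probability tending to one,
$$
|\hat e_n-e_n|\le L^3/\log n\le e_n/2.
$$
Let $\hat\jmath$ be the smallest integer with $2^{\hat\jmath}\ge n^{1/3}\min(\hat e_n^{1/3},1/2)$, and set $C_n=W_{n,\hat\jmath}$. Then $\hat\jmath$ is $\mathcal G$-measurable, $\hat\jmath\ge j_0$, and $2^{\hat\jmath}\le n^{1/3}$. On the event above, $\sigma_{\hat\jmath}\asymp n^{-1/3}e_n^{1/6}$. Lemma 3.1 gives the claim about the length.

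Now call a cell of level $j\in[j_0,j_1)$ $n$-bad if $\sup_Q|D_j\lambda_0|>16e_n2^{-j}$. By (3.3), such cells have total length at most $2^{-q}$, which is at most $j^{-2}$ for large $n$. For fixed $j$, the families are again nested in $n$. Their union $B_j$ thus has measure at most $j^{-2}$ for large $j$, and $\limsup B_j$ is a null set.

For $x$ outside this set, with probability tending to one,
$$
|\Pi_{\hat\jmath}\lambda_0(x)-\lambda_0(x)|\le32e_n2^{-\hat\jmath}+K2^{-j_1}\le Kn^{-1/3}\big(e_n^{2/3}+1/L\big).
$$
Since $1/L\le e_n$, this is at most $Ke_n^{1/2}\sigma_{\hat\jmath}$. Lemma 3.1 shows that $x\notin\mathcal E$. ∎

## 4 The lower bound

Fix any model satisfying (A1)–(A4) in which $Z$ is bounded, has a nonsingular covariance matrix and is independent of $C$, and whose baseline hazard $\lambda_*$ is infinitely differentiable near $\bar I$. The Weibull design in the simulations of [14] is an example.

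Put $\rho_*=\min_{\bar I}|\lambda_*'|$, and let $\mathcal L$ consist of the hazards
$$
\lambda_*+g,\qquad g\in C^1(\mathbb R),\quad g=0\text{ outside }I,\quad\|g'\|_\infty<\rho_*.
$$
We keep $\beta_0$ and the law of $(C,Z)$ fixed. All these models satisfy (A1)–(A4), with (A3) following from [1, 15]. By monotonicity, their hazards are at least $\min_{\bar I}\lambda_*$ on $I$.

Write $P_\lambda$ for the law of the sample. For fixed $n$, Scheffé's lemma shows that $\lambda\mapsto P_\lambda$ is continuous from the uniform norm to total variation.

Fix $\varphi\in C^\infty(\mathbb R)$ supported in $(0,1)$, with $0\le\varphi\le1$, $|\varphi'|\le5$, and $\varphi=1$ on $[1/4,3/4]$. Given a partition of $I$ into cells $Q$ of equal length $h$, put
$$
\varphi_Q(x)=h\,\varphi\big((x-\inf Q)/h\big).
$$

**LEMMA 4.1.** *Let $\lambda\in\mathcal L$ and $0<\rho\le1$ be such that $\lambda+\rho\sum_Q\theta_Q\varphi_Q\in\mathcal L$ whenever all $|\theta_Q|\le1$. Let $\nu_Q$ and $\nu_Q'$ be finitely supported distributions on $[-1,1]$, with $\nu_Q(\{0\})\ge1/2$. Let $\bar P$ and $\bar P'$ be the laws of the sample when the $\theta_Q$ are drawn independently from $\nu_Q$ and $\nu'_Q$, respectively. Then the Kullback–Leibler divergence satisfies*
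$$
\mathrm{KL}(\bar P'\,\|\,\bar P)\le2\sum_Q\Big(\sum_{k\ge1}\Big|\int\theta^k\,d(\nu_Q'-\nu_Q)\Big|\,(v/k)^{k/2}\Big)^2,
$$
*where $v=K_*nh^3$ and $K_*=e\cdot\operatorname{ess\,sup}e^{\beta_0'Z}/\min_{\bar I}\lambda_*$.*

*Proof.* Let $E_Q$ denote conditional expectation under $P_\lambda$, given the covariates and the follow-up before time $\inf Q$. Put $dA(t)=n\Phi_n(\beta_0,t)\lambda(t)\,dt$.

If $u\ge0$ is bounded and equals one outside $Q$, then
$$
\prod_iu(T_i)^{\Delta_i}\exp\Big(-\int(u-1)\,dA\Big) \tag{4.1}
$$
is the likelihood ratio of the hazard $\lambda u$ to $\lambda$. It is determined by the covariates and the follow-up before $\sup Q$. Its $E_Q$-expectation is one, since the two laws agree before $\inf Q$.

With $\psi=\rho\varphi_Q/\lambda$, define the entire function
$$
R_Q(z)=\prod_i\big(1+z\psi(T_i)\big)^{\Delta_i}\exp\Big(-z\int\psi\,dA\Big)=\sum_{k\ge0}R_{Q,k}z^k.
$$
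For complex $z$, $|R_Q(z)|^2$ equals (4.1) with $u=|1+z\psi|^2$, multiplied by $\exp(|z|^2\int\psi^2dA)$. Since $\int\psi^2dA\le v/e$,
$$
E_Q|R_Q(z)|^2\le\exp(v|z|^2/e).
$$
Parseval's identity on the circle $|z|^2=ek/v$ gives
$$
E_QR_{Q,k}^2\le(v/k)^k. \tag{4.2}
$$

The likelihood ratio of $\lambda+\rho\sum\theta_Q\varphi_Q$ to $\lambda$ is $\prod_QR_Q(\theta_Q)$. Hence $\bar P$ and $\bar P'$ have densities $\prod\bar R_Q$ and $\prod\bar R_Q'$, where $\bar R_Q=\int R_Q\,d\nu_Q\ge1/2$ and $\bar R_Q'=\int R_Q\,d\nu_Q'$. Each of these factors has $E_Q$-expectation one. The chain rule, with the cells taken in time order, gives
$$
\mathrm{KL}(\bar P'\,\|\,\bar P)=\sum_QE_{\bar P'}E_Q\Big[\bar R_Q'\log\frac{\bar R_Q'}{\bar R_Q}\Big]\le2\sum_QE_{\bar P'}E_Q\big[(\bar R_Q'-\bar R_Q)^2\big].
$$
Here we used $x\log(x/y)\le(x-y)^2/y+x-y$. Expand $\bar R_Q'-\bar R_Q$ in the coefficients $R_{Q,k}$, and apply Minkowski's inequality and (4.2). ∎

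For $\kappa\ge0$, let $\mathcal X_\kappa$ be the Banach space of functions $g\in C^1(\mathbb R)$ that vanish outside $I$ and have finite norm
$$
\|g\|_\kappa=\sup_{x\ne y\in\bar I}|g'(x)-g'(y)|\log^\kappa\frac e{|x-y|}.
$$
This norm dominates $\|g'\|_\infty$. The first and second derivatives of $\varphi_Q$ are bounded by $5$ and $K/h$, so
$$
\Big\|\sum_Q\theta_Q\varphi_Q\Big\|_\kappa\le K\log^\kappa(e/h)\max_Q|\theta_Q|. \tag{4.3}
$$

We treat two cases together.

**Case I.** $1/3\le r\le2/5$, $d=7/2-1/r$, and $\mathcal X$ is the space of $C^\infty$ functions vanishing outside $I$.

**Case II.** $r=1/3$, $d=(\kappa+1)/(2\kappa+1)$, and $\mathcal X=\mathcal X_\kappa$ for some $\kappa\ge0$.

For a kernel $\Gamma$, write
$$
\mathrm{En}_\Gamma(f)=\iint\Gamma(|x-y|)f(x)f(y)\,dx\,dy.
$$
The next lemma destroys the coverage at one sample size. It does so on a set that is spread widely enough to carry a given probability mass with almost no increase in energy.

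**LEMMA 4.2.** *In either case, suppose that a procedure has length $o_p(n^{-r})$ at every hazard in $\mathcal L\cap(\lambda_*+\mathcal X)$. Let $\lambda$ be such a hazard, let $f$ be a bounded probability density on $I$, and let $0<\gamma<1$. Suppose that $1\le\Gamma(u)\le Ku^{-s}$ on $(0,1]$ for some $0<s<d$.*

*Then there are $n>1/\gamma$, $\delta>0$, a hazard $\tilde\lambda\in\mathcal L\cap(\lambda_*+\mathcal X)$, a compact set $F\subset\{f>0\}$, and a bounded probability density $\tilde f$ vanishing outside $F$, such that*
$$
\|(\tilde\lambda-\lambda)'\|_\infty\le\gamma,\qquad\mathrm{En}_\Gamma(\tilde f)\le(1+\gamma)\,\mathrm{En}_\Gamma(f),
$$
*and*
$$
P_{\tilde\lambda}\big(\operatorname{dist}(\tilde\lambda(x),C_n(x))\le\delta\big)\le\gamma\qquad\text{for all }x\in F.
$$

*Proof.* Choose $\zeta\in(0,1)$, then $\eta\in(0,1/2]$, then $\rho\in(0,1]$, so that
$$
\frac{1+\zeta}{(1-\zeta)^2}\le1+\gamma,\qquad\frac{42\eta}{\gamma\zeta}<\frac\zeta{1+\zeta},\qquad6\rho<\min\big(\gamma,\ \rho_*-\|(\lambda-\lambda_*)'\|_\infty\big).
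$$
Let $M=\lceil1/\eta\rceil$, and let $U$ be uniform on $\{1/M,2/M,\dots,1\}$. Take $h=1/\lceil cn^r\rceil$, with the constant $c$ so large that $v=K_*nh^3\le\eta^2$. Put $\delta=\rho h/(4M)$. Then $\delta\ge wn^{-r}$ for a fixed $w>0$. Limits below are taken as $n\to\infty$.

*Step 1: two priors.* We find $\lambda_1\in\lambda_*+\mathcal X$ with $\|(\lambda_1-\lambda)'\|_\infty\le\rho$. For large $n$, we also find $\pi\in(0,1/2]$ and finitely supported distributions $\nu,\nu'$ on $[-1,1]$ such that
$$
\nu(\{0\})\ge\tfrac12,\qquad\nu'\ge\pi U,\qquad h^{1-s}/\pi\to0, \tag{4.4}
$$
$$
\frac1h\Big(\sum_{k\ge1}\Big|\int\theta^k\,d(\nu'-\nu)\Big|(v/k)^{k/2}\Big)^2\to0, \tag{4.5}
$$
$$
\int f(x)\,\bar P\big(|C_n(x)|>\delta\big)\,dx\le\eta. \tag{4.6}
$$
Here $\bar P$ is the law of the sample under $\lambda_1+\rho\sum\theta_Q\varphi_Q$, with the $\theta_Q$ drawn independently from $\nu$.

In Case I, take $\lambda_1=\lambda$ and let $\nu$ be the point mass at zero. Then (4.6) follows from (2.3). Fix $s<s'<d$, and put
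$$
\pi=h^{1-s'},\qquad\nu'=\pi U+\pi\check U+(1-2\pi)\nu,
$$
where $\check U$ is the reflection of $U$ about zero. Then (4.4) holds. The first moment of $\nu'$ vanishes, and the higher ones are at most $2\pi$ in absolute value. Since $\sqrt v\le1/2$, the expression in (4.5) is at most
$$
16\pi^2v^2/h\asymp h^{2-2s'}n^2h^5\asymp h^{2(d-s')}\to0.
$$

In Case II, consider the closed ball of radius $\rho$ about $\lambda$ in $\lambda_*+\mathcal X_\kappa$. For each $N$, the hazards $\lambda_2$ in this ball that satisfy
$$
\int f(x)\,P_{\lambda_2}\big(|C_n(x)|>wn^{-1/3}\big)\,dx\le\eta\qquad\text{for all }n\ge N
$$
form a closed set. These sets cover the ball. By Baire's theorem, one of them contains a smaller ball, whose center we take as $\lambda_1$. By (4.3), there is a constant $c'\in(0,1]$ such that (4.6) holds, for large $n$, for every $\nu$ supported in $[0,\epsilon]$, where $\epsilon=c'(\log n)^{-\kappa}$.

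Since $1-s>\kappa/(2\kappa+1)$, we can choose $b$ with $b(2\kappa+1)>1$ and $b\kappa<1-s$. Put
$$
\ell=\Big\lceil\frac{b\log(1/h)}{\log\log n}\Big\rceil.
$$
Integrate the Lagrange basis polynomials for the nodes $\epsilon i/\ell$, $i=0,\dots,\ell$, against $U$. The resulting weights define a signed measure $V$ on these nodes with the same moments as $U$ of orders $0,\dots,\ell$. Its total variation is at most
$$
\sum_{i=0}^\ell\frac{(\ell/\epsilon)^\ell}{i!\,(\ell-i)!}=\frac{(2\ell/\epsilon)^\ell}{\ell!}\le(6/\epsilon)^\ell.
$$
Set $\pi=\frac12(\epsilon/6)^\ell$. Let $\nu$ be $\pi V^+$, completed to a probability distribution by an atom at zero, and let $\nu'=\nu+\pi(U-V)$. Then $\nu'$ is a probability distribution, $\nu'\ge\pi U$, and $\nu(\{0\})\ge1/2$. We have
$$
\pi=h^{b\kappa+o(1)},\qquad\ell^{-\ell}=h^{b+o(1)},
$$
so (4.4) holds.

The moments of $U-V$ vanish up to order $\ell$. For $k>\ell$, they are at most $1+(6/\epsilon)^\ell\epsilon^k\le7^\ell$ in absolute value. The expression in (4.5) is therefore at most
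$$
h^{-1}\pi^2\,49^\ell\,\ell^{-\ell}=h^{b(2\kappa+1)-1+o(1)}\to0.
$$

*Step 2: loss of coverage.* Mark the cells independently, each with probability $\pi$. Draw $\theta_Q$ from $U$ in marked cells and from $(\nu'-\pi U)/(1-\pi)$ in the others. The $\theta_Q$ are then independent with law $\nu'$. Put
$$
\tilde\lambda=\lambda_1+\rho\sum_Q\theta_Q\varphi_Q,\qquad\chi(x)=P_{\tilde\lambda}\big(\operatorname{dist}(\tilde\lambda(x),C_n(x))\le\delta\big).
$$
Every realization has $\|(\tilde\lambda-\lambda)'\|_\infty\le6\rho$ and lies in $\mathcal L\cap(\lambda_*+\mathcal X)$. Let $B$ be the union of the middle halves of the marked cells. Write $\mathbf E$ and $\mathbf P$ for expectation and probability over the marks and coefficients.

Fix $x$ in the middle half of a cell $Q$. Condition on $Q$ being marked and on $\theta_Q=i/M$. Then $\tilde\lambda(x)=\lambda_1(x)+4i\delta$. Apply Lemma 4.1, with a point mass as the second prior in $Q$ and with $\nu'$ in the other cells. By (4.5), the divergence of the conditional law of the sample from $\bar P$ is at most
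$$
o(1)+2\Big(\sum_{k\ge1}2v^{k/2}\Big)^2\le o(1)+32\eta^2.
$$
By Pinsker's inequality, the total variation distance is at most $5\eta$ for large $n$, uniformly in $Q$ and $i$.

An interval of length at most $\delta$ is within distance $\delta$ of at most one of the numbers $\lambda_1(x)+4i\delta$. Averaging over $i$ gives
$$
\mathbf E[\chi(x)\mid x\in B]\le\frac1M+\bar P(|C_n(x)|>\delta)+5\eta.
$$
Put $f_1=(2/\pi)f1_B$. By (4.6),
$$
\mathbf E\int f_1\chi\le14\eta. \tag{4.7}
$$

*Step 3: mass and energy.* Let $I^*$ be the union of the middle halves of all cells. The function $2\cdot1_{I^*}$ is bounded and has average one on each cell. It therefore converges weak-star to one in $L_\infty(I)$, and its tensor square does so in $L_\infty(I^2)$.

It follows that $\mathbf E\int f_1=2\int_{I^*}f\to1$. The variance of $\int f_1$ is at most $4\|f\|_\infty h/\pi$, which tends to zero by (4.4). So $\int f_1\to1$ in probability.

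For the energy, separate the pairs of points in different cells from those in the same cell. Since $s<1$,
$$
\mathbf E\,\mathrm{En}_\Gamma(f_1)\le\mathrm{En}_\Gamma(2f1_{I^*})+K\frac{h^{1-s}}\pi\longrightarrow\mathrm{En}_\Gamma(f).
$$
Markov's inequality, applied to this bound and to (4.7), gives
$$
\mathbf P\big(\mathrm{En}_\Gamma(f_1)>(1+\zeta)\mathrm{En}_\Gamma(f)\big)\le\frac1{1+\zeta}+o(1),
$$
$$
\mathbf P\Big(\int_{\{\chi>\gamma\}}f_1>\frac\zeta3\Big)\le\frac{42\eta}{\gamma\zeta}.
$$
By the choice of $\eta$, the limits of these two bounds add up to less than one. For large $n$, some realization thus avoids both events and has $\int f_1\ge1-\zeta/3$. Fix this realization.

By inner regularity, there is a compact set $F\subset\{f_1>0,\ \chi\le\gamma\}$ with $\int_Ff_1\ge1-\zeta$. The density $\tilde f=f_11_F/\int_Ff_1$ has energy at most $(1+\zeta)(1-\zeta)^{-2}\mathrm{En}_\Gamma(f)$, as required. ∎

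**THEOREM 4.1.** *Consider any procedure, which may use knowledge of $\beta_0$, $\lambda_*$ and the law of $(C,Z)$. Suppose that one of the following holds.*

*(i) For some $1/3\le r\le2/5$, it has length $o_p(n^{-r})$ at every hazard in $\mathcal L$ that is infinitely differentiable near $\bar I$. In this case put $d=7/2-1/r$.*

*(ii) For some $\kappa\ge0$, it has length $o_p(n^{-1/3})$ at every hazard in $\mathcal L\cap\mathcal S_\kappa$. In this case put $d=(\kappa+1)/(2\kappa+1)$.*

*Then there are a hazard $\lambda_0\in\mathcal L$, a compact set $F\subset I$ with $\dim F\ge d$, and sample sizes $n_k\to\infty$ such that*
$$
\sup_{x\in F}P_{\lambda_0}\big(\lambda_0(x)\in C_{n_k}(x)\big)\to0.
$$
*In particular, $\dim\mathcal E\ge d$ at a model satisfying (A1)–(A4).*

*Proof.* The hypothesis of Lemma 4.2 holds in Case I or Case II, respectively. Choose positive numbers $s_k<d$ increasing to $d$. Start with $\lambda^{(0)}=\lambda_*$, $f^{(0)}=1_I$ and $\Gamma_0=1$.

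At stage $k\ge1$, put $\Gamma_k(u)=\Gamma_{k-1}(u)+a_ku^{-s_k}$, with $a_k>0$ so small that
$$
\mathrm{En}_{\Gamma_k}(f^{(k-1)})\le(1+2^{-k})\,\mathrm{En}_{\Gamma_{k-1}}(f^{(k-1)}).
$$
This is possible because $f^{(k-1)}$ is bounded and $s_k<1$. Apply Lemma 4.2 to $\lambda^{(k-1)}$, $f^{(k-1)}$ and $\Gamma_k$, with
$$
\gamma_k=2^{-k}\min(1,\rho_*/2,\epsilon_1,\dots,\epsilon_{k-1}).
$$
It provides $n_k$, $\delta_k$, $\lambda^{(k)}$, $F_k$ and $f^{(k)}$. To finish the stage, choose $\epsilon_k\in(0,\delta_k]$ by continuity, as follows. For every $\lambda\in\mathcal L$ within uniform distance $\epsilon_k$ of $\lambda^{(k)}$, the laws of $n_k$ observations under these two hazards are to be within total variation distance $\gamma_k$.

The functions $\lambda^{(k)}-\lambda_*$ converge in $C^1$, and the limit has derivative bounded by $\rho_*/2$. So $\lambda_0=\lim\lambda^{(k)}$ belongs to $\mathcal L$. Also
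$$
\|\lambda_0-\lambda^{(k)}\|_\infty\le\sum_{l>k}\gamma_l\le\epsilon_k.
$$
If an interval contains $\lambda_0(x)$, it is therefore within distance $\delta_k$ of $\lambda^{(k)}(x)$. Consequently,
$$
P_{\lambda_0}\big(\lambda_0(x)\in C_{n_k}(x)\big)\le2\gamma_k\qquad\text{for all }x\in F_k.
$$

The compact sets $F_k$ are nested. Let $F$ be their intersection, and let $\xi$ be a weak limit point of the measures $f^{(k)}(x)\,dx$. Then $\xi$ is a probability measure carried by $F$. By lower semicontinuity of the energy, for every $k$,
$$
a_k\iint|x-y|^{-s_k}\,d\xi(x)d\xi(y)\le\sup_l\mathrm{En}_{\Gamma_l}(f^{(l)})\le\prod_{l\ge1}(1+2^{-l})^2<\infty.
$$
By (D2), $\dim F\ge s_k$ for every $k$. Hence $\dim F\ge d$. ∎

**REMARK 4.1.** Suppose that the length at smooth hazards is $o_p(n^{-r})$ for every $r<2/5$, as it is for a length of order $n^{-2/5}$ up to logarithms. In the proof, we may then use a different exponent $r_k\uparrow2/5$ at each stage. This gives a single hazard with $\dim F=1$.

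## 5 Comparison of pointwise confidence intervals

The table gives, for each requirement on the length, the minimum over procedures of the largest dimension of $\mathcal E$ among models satisfying (A1)–(A4). The lower bounds come from Theorem 4.1.

| Required length | Hazards at which it is required | Smallest worst-case dimension | Attained by |
|---|---|---|---|
| none | none | $0$, with $\mathcal E=\emptyset$ | likelihood ratio intervals [14] |
| $o_p(n^{-r})$, $\frac13\le r<\frac25$ | $C^2(\bar I)$ | $\frac72-\frac1r$ | Theorem 3.1(i) |
| $o_p(n^{-1/3})$ | $\mathcal S_\kappa$, $\kappa>0$ | $\frac{\kappa+1}{2\kappa+1}$ | Theorem 3.1(ii) |
| $o_p(n^{-1/3})$ | all | $1$, with $\mathcal E$ Lebesgue null | Theorem 3.2 |

In particular, no procedure that keeps the guarantee (2.1) on the class of [14] has length $o_p(n^{-1/3})$ at all smooth hazards. This remains true when the regression coefficient and the censoring distribution are known. The procedures of Section 3 establish that the bounds are sharp. They involve slowly growing factors, and we make no claim about their performance at moderate sample sizes.
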